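# A CENTRAL LIMIT THEOREM FOR SHARP BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper finds the limiting distribution of sharp bounds that are estimated by optimizing over all ways of filling in incomplete data. The parameter may be any continuously differentiable function of the mean of a U-statistic. When the unobserved component takes finitely many values, as in contamination with verification, we assume only random sampling and a square integrable kernel. Unobserved components ranging over a cube are covered if the kernel is smooth enough in them. The normalized error converges to the supremum of a Gaussian process indexed by the influence functions of the worst-case imputation rules. If that influence function is unique and nonzero, the estimator is asymptotically normal and efficient, and the largest complete-data confidence bound is asymptotically optimal. Uniqueness holds for almost every small perturbation of the sampling distribution. When it fails, no regular estimator exists. Under further conditions, the limit theorem extends to continuous covariates and to network data.

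## 1. Introduction

A researcher with incomplete data can compute an estimate for every possible completion of the sample and report the smallest and largest values. These are the sample analogs of the sharp bounds on the parameter. To use them for inference, one needs their sampling distribution.

Contamination with verification is a leading case. Each observation comes either from a distribution of interest $F$ or from an irrelevant source, and some observations are known to come from $F$. Building on Horowitz and Manski (1995) and Lambert and Tierney (1997), Sherman (2002) derives sharp bounds on a mean of $F$ and rates of convergence for their sample analogs. He shows that missing regressors and missing treatments fit the same model, and he poses the problem of finding the limiting distribution. Dominitz and Sherman (2004, 2006) develop the model further.

For a mean, the worst completion is found by trimming, so the bound is an optimum over one real variable. There is in general no such reduction for a rank correlation, a measure of dependence or a pairwise difference statistic. The population bound is then a nonconcave maximum over all measurable imputation rules, and the sample bound is a maximum over $n$ free variables. The usual theory of extremum estimators starts from uniform convergence of the criterion function. That fails here, because a rule can be changed at the sample points without changing its population value. One might expect that fitting $n$ variables to $n$ observations creates a first-order bias.

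We show that the only first-order effect of the optimization is a choice among rules that are exactly tied in the population. Let the parameter be a continuously differentiable function of the mean of a U-statistic with a square integrable kernel, and let the unobserved component take finitely many values. Under random sampling, the sharp upper bound $u$ and its sample analog $\hat u$ satisfy

$$\sqrt n(\hat u-u)=\sup_{\psi\in\Psi}\ \frac1{\sqrt n}\sum_{i=1}^n\psi(W_i)+o_p(1). \tag{1}$$

Here the $W_i$ are the observations and $\Psi$ is the set of complete-data influence functions at the worst-case rules. The right side converges to the supremum of a Gaussian process. We need no smoothness in the observed variables, and no entropy, convexity, uniqueness or margin condition. With nothing missing, (1) is the central limit theorem of Hoeffding (1948), under his moment condition.

When $\Psi$ has a single, nonzero element, one may impute the worst case and use the complete-data standard error, and doing so is asymptotically efficient. We prove that $\Psi$ has a single element for almost every small perturbation of the sampling distribution. We also prove that this is necessary and sufficient for a regular estimator of the bound to exist.

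Earlier distribution theory uses more structure. Shapiro (1991) obtains limits of the form (1) for optimal values when the criterion obeys a uniform central limit theorem. This covers the programs of Horowitz and Manski (2006) for smooth parameters when the data have finite support. Beresteanu and Molinari (2008) and Kaido and Santos (2014) treat convex identified sets, and the finite-dimensional, degree one case of our theorem is within reach of such methods. Stoye (2010) and the preprint *Bounds on Inequality with Incomplete Data* (2025) treat spread and inequality parameters, the latter with limit theory. Fankhauser and Peled (2026) obtain consistency and valid confidence regions for conditional moment models with missing covariates.

For arbitrary kernels, the closest results concern the sampling of dense constraint satisfaction problems. Alon et al. (2003) and Rudelson and Vershynin (2007) obtain errors of order $n^{-1/4}$, the former up to a logarithm. The optimal order $n^{-1/2}$ is due to Bender and Krauthgamer (2026) and He (2026) for maximum cut, and to Bei and Wu (2026) for fixed arity and alphabet. We claim no novelty for that order. Our contribution is the exact term of order $n^{-1/2}$, which a rate bound does not determine. Remark 5 gives a closely related problem in which the rate holds and (1) is false.

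Section 2 gives the model and assumptions. Section 3 proves (1). Section 4 treats efficiency and confidence bounds. Section 5 covers verification, covariates and network data, and Section 6 concludes. An appendix contains the main approximation argument.

## 2. Incomplete Data Models

In this section, we define the bounds and their estimators and discuss the assumptions.

Each member of the population has a record $\xi=(W,Z)$. The component $W$ is observed and has distribution $P$ on a Polish space $\mathcal W$. The label $Z$ is unobserved and lies in a compact metric space $\mathcal Z$. The distribution of $Z$ given $W$ is unrestricted.

Whatever $W$ reveals about the missing quantity is built into the meaning of the label. With a verification indicator $V$, take $\mathcal Z=\{0,1\}$ and let $\max(V,Z)$ indicate a draw from $F$. A variable known to lie in $[Y_L,Y_U]$ can be written as $Y_L+Z(Y_U-Y_L)$ with $\mathcal Z=[0,1]$.

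An *imputation rule* is a Markov kernel $\kappa$ from $\mathcal W$ to $\mathcal Z$. Write $\mathcal K$ for the set of rules, and $\mu\kappa$ for the joint measure formed from a marginal $\mu$ and a rule $\kappa$. Let $h$ be a symmetric measurable function of $r$ records, with values in a separable Hilbert space $\mathbb H$. Usually $\mathbb H$ is Euclidean. For a real function $\phi$, define

$$\theta(\mu,\kappa)=\int h\,d(\mu\kappa)^r,\qquad u(\mu)=\sup_{\kappa\in\mathcal K}\phi(\theta(\mu,\kappa)).$$

The parameter of interest is $\phi(\mathbb E h(\xi_1,\dots,\xi_r))$ for independent records. The identified set for the mean of $h$ is $\Theta=\{\theta(P,\kappa):\kappa\in\mathcal K\}$, and the sharp upper bound on the parameter is $u=u(P)$. Lower bounds are obtained by changing the sign of $\phi$.

For $z\in\mathcal Z^n$, define

$$U_n(z)=\binom nr^{-1}\sum_{i_1<\dots<i_r}h\big((W_{i_1},z_{i_1}),\dots,(W_{i_r},z_{i_r})\big),\qquad \hat u=\max_{z\in\mathcal Z^n}\phi(U_n(z)).$$

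We make three assumptions.

A1. $W_1,\dots,W_n$ are iid with distribution $P$.

A2. There are continuous functions $e_1,e_2,\dots$ on $\mathcal Z$ with $\sum_je_j^2\le1$ such that

$$h(\xi_1,\dots,\xi_r)=\sum_{\mathbf j\in\mathbb N^r}h_{\mathbf j}(w_1,\dots,w_r)\,e_{j_1}(z_1)\cdots e_{j_r}(z_r) \tag{2}$$

for $P^r$-almost all $(w_1,\dots,w_r)$ and all labels, where $\|h\|:=\sum_{\mathbf j}\|h_{\mathbf j}\|_{L^2(P^r)}<\infty$.

A3. $\phi$ is continuously Fréchet differentiable on an open set containing $\Theta$.

*If $\mathcal Z$ is finite, A2 says only that $h$ is square integrable for each choice of labels.* To see this, let the $e_j$ be the indicators of the labels. Subject to moment conditions and nonvanishing denominators, this covers variances, Gini coefficients, least squares coefficients, rank correlations and Mann–Whitney effects. It does so under contamination, missing treatments, or any pattern of missing variables with finite support.

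If $\mathcal Z=[0,1]^k$, then A2 holds when $h$ has $kr+1$ continuous derivatives in the labels, and $h$ and these derivatives have a square integrable envelope. Indeed, a bounded linear Sobolev extension makes $h$ periodic in the labels, with Fourier coefficients $c_{\mathbf j}$ satisfying $\sum(1+|\mathbf j|)^{2kr+2}\|c_{\mathbf j}\|_2^2<\infty$. For $j\in\mathbb Z^k$, let $e_j$ be the $j$th real trigonometric basis function times a small multiple of $(1+|j|)^{-k/2-1/(2r)}$. The Cauchy–Schwarz inequality then gives $\|h\|<\infty$.

Lemmas 1A and 2A in the appendix show that $\Theta$ is compact and that $\max_z\operatorname{dist}(U_n(z),\Theta)\to0$ in probability. So only the values of $\phi$ near $\Theta$ matter. Cover $\Theta$ by finitely many small balls, multiply $\phi$ by a smooth cutoff equal to one on them, and rescale. In the proofs we may therefore assume that $\phi$ is continuously differentiable on all of $\mathbb H$, with $|\nabla\phi|\le1$.

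## 3. The Limiting Distribution

In this section, we define the influence functions and prove the main theorem.

Write $\mu f$ for $\int f\,d\mu$. Let $P_n$ be the empirical distribution and $\mathbb G_n=\sqrt n(P_n-P)$. Define the *score* and its maximum over labels by

$$s_{\mu\kappa}(w,z)=r\Big\langle\nabla\phi(\theta(\mu,\kappa)),\int h((w,z),\cdot)\,d(\mu\kappa)^{r-1}\Big\rangle,\qquad \bar s_{\mu\kappa}(w)=\max_z s_{\mu\kappa}(w,z).$$

Apart from centering, $s_{P\kappa}$ is the influence function of the complete-data estimator. Call a rule *extremal* if it attains $u$, and let $\mathcal K^*$ be the set of extremal rules. Put

$$\psi_\kappa=\bar s_{P\kappa}-P\bar s_{P\kappa},\qquad \Psi=\{\psi_\kappa:\kappa\in\mathcal K^*\}.$$

By Lemma 1A, $\Psi$ is a nonempty compact subset of $L^2(P)$.

THEOREM 1. *If A1 through A3 hold, then*

$$\sqrt n(\hat u-u)=\sup_{\psi\in\Psi}\mathbb G_n\psi+o_p(1)\ \Longrightarrow\ \sup_{\psi\in\Psi}\mathbb G\psi,$$

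*where $\mathbb G$ is a centered Gaussian process on $\Psi$ with continuous paths and covariance $P\psi\psi'$. If the sample is instead iid from $Q_n\ll P$, where $\sqrt n(dQ_n/dP-1)\to g$ in $L^2(P)$, then the limit is $\sup_{\psi\in\Psi}[\mathbb G\psi+P\psi g]$.*

The proof uses two lemmas. The first differentiates the bound along a line segment. We will also apply it on an enlargement of $\mathcal W$, so we state it for general measures.

LEMMA 1. *Let $\mu_0,\mu_1$ be probability measures on a Polish space, and put $\mu_\tau=(1-\tau)\mu_0+\tau\mu_1$. Let $h$ be a symmetric kernel of the form (2) with $\sum_{\mathbf j}\int|h_{\mathbf j}|\,d(\mu_0+\mu_1)^r<\infty$.*

*(a) If $\kappa$ attains $u(\mu_\tau)$, then $s_{\mu_\tau\kappa}(w,z)=\bar s_{\mu_\tau\kappa}(w)$ for $\mu_\tau\kappa$-almost all $(w,z)$.*

*(b) The function $\tau\mapsto u(\mu_\tau)$ is Lipschitz on $[0,1]$. At each $\tau\in(0,1)$, and at $\tau=0$ if $\mu_1\ll\mu_0$, its right derivative is*

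$$\max\{(\mu_1-\mu_0)\bar s_{\mu_\tau\kappa}:\ \kappa\text{ attains }u(\mu_\tau)\}.$$

PROOF. For (a), write $s=s_{\mu_\tau\kappa}$. Differentiating along the segment from $\kappa$ to another rule $\kappa'$ gives $(\mu_\tau\kappa')s\le(\mu_\tau\kappa)s$. Let $\kappa'$ select the first point of a fixed dense sequence in $\mathcal Z$ at which $s(w,\cdot)>\bar s(w)-\delta$. Letting $\delta\to0$ gives $\int(\bar s-s)\,d(\mu_\tau\kappa)=0$.

For (b), note that $\theta(\mu_\tau,\kappa)$ is a polynomial in $\tau$. By Lemma 1A, applied to $\mu_0+\mu_1$, its coefficients are continuous on the compact set $\mathcal K$. Hence $\phi(\theta(\mu_\tau,\kappa))$ is jointly continuous, and so is its derivative in $\tau$, which equals

$$(\mu_1\kappa-\mu_0\kappa)s_{\mu_\tau\kappa}.$$

Under these conditions the envelope theorem of Danskin (1967) says that the maximum is Lipschitz, and that its right derivative is the largest partial derivative among the maximizers. At the stated values of $\tau$, both $\mu_0$ and $\mu_1$ are absolutely continuous with respect to $\mu_\tau$. Apply (a). □

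The second lemma replaces the sample by a finite-dimensional summary. Fix successively finer finite partitions $\mathcal A_1,\mathcal A_2,\dots$ that generate the Borel sets of $\mathcal W$, and ignore cells of probability zero. Define

$$P_{nm}=\sum_{A\in\mathcal A_m}P_n(A)\,P(\cdot\mid A).$$

This measure has the sample's cell frequencies and the population's distribution within cells.

LEMMA 2. *If A1 through A3 hold, there are random variables $R_{nm}\ge0$ with*

$$\lim_{m\to\infty}\limsup_{n\to\infty}\sqrt n\,\mathbb E R_{nm}=0 \tag{3}$$

*such that, for each fixed $m$,*

$$\sup_{\kappa\in\mathcal K}|(P_n-P_{nm})\psi_\kappa|\le R_{nm}, \tag{4}$$

$$\hat u\le u(P_{nm})+R_{nm}+O_p(1/n). \tag{5}$$

PROOF. See Appendix. □

PROOF OF THEOREM 1. We begin with the process $\mathbb G_n$. Let $\chi^2_{nm}=n\sum_{A\in\mathcal A_m}(P_n(A)-P(A))^2/P(A)$, which is $O_p(1)$ for fixed $m$. By (4) and the Cauchy–Schwarz inequality, for all $\psi,\psi'\in\Psi$,

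$$|\mathbb G_n(\psi-\psi')|\le\chi_{nm}\|\psi-\psi'\|_2+2\sqrt nR_{nm}.$$

By (3), $\mathbb G_n$ is asymptotically equicontinuous on the compact set $\Psi$. Together with the multivariate central limit theorem, this gives weak convergence in the uniform norm to a Gaussian process $\mathbb G$ with continuous paths.

Next, we bound $\hat u$ from above. For fixed $m$, consider

$$p\mapsto u\Big(\sum_Ap_AP(\cdot\mid A)\Big)$$

on the simplex of cell probabilities. This function is Lipschitz, because $\theta$ is a polynomial in $p$ whose coefficients are bounded uniformly in $\kappa$. Lemma 1(b) gives its directional derivatives at $p_A=P(A)$. For a Lipschitz function of finitely many variables, the difference quotients converge uniformly over unit directions. Therefore

$$u(P_{nm})=u+\sup_{\psi\in\Psi}(P_{nm}-P)\psi+o_p(n^{-1/2}).$$

Combining this with (4) and (5),

$$\sqrt n(\hat u-u)\le\sup_{\psi\in\Psi}\mathbb G_n\psi+2\sqrt nR_{nm}+o_p(1).$$

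Since $m$ is arbitrary, (3) shows that the positive part of $\sqrt n(\hat u-u)-\sup_\Psi\mathbb G_n\psi$ is $o_p(1)$.

Finally, we bound $\hat u$ from below. Fix $\kappa\in\mathcal K^*$. On an enlarged probability space, draw $Z_i$ from $\kappa(W_i,\cdot)$, independently across $i$. Hoeffding's projection, whose variance calculation holds in any Hilbert space, and A3 give

$$\phi(U_n(Z_1,\dots,Z_n))=u+\frac1n\sum_i\big[s_{P\kappa}(W_i,Z_i)-(P\kappa)s_{P\kappa}\big]+o_p(n^{-1/2}).$$

By Lemma 1(a), the $i$th summand is $\psi_\kappa(W_i)$ almost surely. The left side is at most $\hat u$, so $\sqrt n(\hat u-u)\ge\mathbb G_n\psi_\kappa-o_p(1)$. Apply this to each member of a finite net in $\Psi$, and use equicontinuity as the mesh tends to zero. This proves the expansion and the first limit.

The condition on $Q_n$ implies $\sqrt n[(dQ_n/dP)^{1/2}-1]\to g/2$ in $L^2(P)$. Thus the log likelihood ratio of the sample is $\mathbb G_ng-Pg^2/2+o_p(1)$ under $P$. By contiguity, the expansion and the equicontinuity persist under $Q_n$. By Le Cam's third lemma, the finite-dimensional limits of $\mathbb G_n\psi$ are shifted by $P\psi g$ (van der Vaart, 1998, Example 6.7 and Lemma 25.14). □

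REMARK 1. The expansion holds in probability, so it also gives the joint limit of any finite collection of upper and lower bounds. Subsampling consistently estimates the limiting distribution at its continuity points (Politis and Romano, 1994).

REMARK 2. For infinite $\mathcal Z$, a bounded Lipschitz kernel is not enough. Let $P$ be uniform on $[0,1]^3$, and let $\mathcal Z$ be the set of 1-Lipschitz functions with mean zero under $P$. Take $h=[z_1(w_2)+z_2(w_1)]/2$, and let $\phi$ be the identity. Then $u=0$. But $\hat u$ is an average of Wasserstein distances between $P$ and measures on $n-1$ points, and so is at least a constant times $n^{-1/3}$.

## 4. Efficiency and Inference

In this section, we determine when the estimator is efficient and construct confidence bounds. Functions equal almost everywhere are counted as one element of $\Psi$.

### 4.1 Normality and Efficiency

A *local path* is a sequence $dQ_n=(1+g/\sqrt n)\,dP$, with $g$ bounded and $Pg=0$. Along such a path, Lemma 1(b) gives

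$$\sqrt n\,[u(Q_n)-u]\to\max_{\psi\in\Psi}P\psi g. \tag{6}$$

An estimator $T_n$ is *regular* if $\sqrt n[T_n-u(Q_n)]$ has the same limiting distribution along every local path.

THEOREM 2. *If A1 through A3 hold, then the following are equivalent.*

*(a) $\Psi$ has a single element $\psi$.*

*(b) $\sup_\Psi\mathbb G\psi$ has mean zero.*

*(c) A regular estimator of $u$ exists.*

*When they hold, $\sqrt n(\hat u-u)\Longrightarrow N(0,\sigma^2)$ with $\sigma^2=P\psi^2$, and $\hat u$ is regular and semiparametrically efficient.*

PROOF. Under (a), equation (6) says that $u$ is pathwise differentiable with gradient $\psi$. The bounded functions $g$ are dense among the mean-zero elements of $L^2(P)$, so $\psi$ is the efficient influence function. By Theorem 1, $\hat u$ is asymptotically linear with this influence function. It is therefore regular and efficient (van der Vaart, 1998, Lemma 25.23). This gives (b), (c) and the last assertion.

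Suppose now that $\Psi$ contains distinct elements $\psi,\psi'$. Then

$$\mathbb E\max(\mathbb G\psi,\mathbb G\psi')=\|\psi-\psi'\|_2/\sqrt{2\pi}>0,$$

so (b) fails. To refute (c), we use the argument of Hirano and Porter (2012). Choose a bounded mean-zero $g$ with $P\psi g\ne P\psi'g$. Then $d(t)=\max_{f\in\Psi}tPfg$ has a kink at zero.

Suppose $T_n$ is regular, and let $\varphi$ be the characteristic function of its limit. Along the path with direction $tg$, the limit of $\sqrt n(T_n-u)$ has characteristic function $e^{ivd(t)}\varphi(v)$. These limits are the distributions of a single randomized statistic in the experiment $N(t,1/Pg^2)$ (van der Vaart, 1998, Theorem 7.10). Expectations of bounded statistics in that experiment are differentiable in $t$. Taking $v\neq0$ small enough that $\varphi(v)\ne0$ gives a contradiction. □

Condition (a) does not require a unique extremal rule. The next result shows that it is typical, whatever the kernel.

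THEOREM 3. *Suppose A2 and A3 hold. Let $g_1,g_2,\dots$ be mean-zero functions whose span is dense among the mean-zero elements of $L^2(P)$, with $\sum_j\|g_j\|_\infty$ sufficiently small. Put $dP^t=(1+\sum_jt_jg_j)\,dP$. If the $t_j$ are independent and uniform on $[-1,1]$, then with probability one the conditions of Theorem 2 hold at $P^t$.*

PROOF. The densities are uniformly close to one, so A2 and A3 hold at each $P^t$. The function $u(P^t)$ is continuous in $t$ and Lipschitz in each coordinate. By Fubini's theorem, all its partial derivatives exist at almost every $t$.

Fix such a $t$, and let $\Psi^t$ be the set $\Psi$ computed at $P^t$. By Lemma 1(b), the right and left derivatives in $t_j$ are the maximum and minimum of $P\psi g_j$ over $\Psi^t$. They agree, so the difference of two members of $\Psi^t$ is orthogonal to every $g_j$, and hence is constant. Both members have mean zero under $P^t$, so they are equal. □

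### 4.2 Confidence Bounds

Let $U_{ni}(z)$ be the average of those terms of $U_n(z)$ that involve observation $i$. The usual complete-data variance estimator is

$$\hat\sigma^2(z)=\frac{r^2}n\sum_i\big\langle\nabla\phi(U_n(z)),\,U_{ni}(z)-U_n(z)\big\rangle^2.$$

Its population counterpart $\sigma^2(\kappa)$ is the variance of $s_{P\kappa}$ under $P\kappa$. Let $\Phi$ be the standard normal distribution function. Fix $\alpha\in(0,1/2)$, put $c_\alpha=\Phi^{-1}(1-\alpha)$, and define

$$\hat b=\max_{z\in\mathcal Z^n}\big[\phi(U_n(z))+c_\alpha\hat\sigma(z)/\sqrt n\big].$$

Set $\hat b=\infty$ if some $U_n(z)$ lies outside the open set in A3.

Taking unions of confidence regions is a familiar device; see Vansteelandt et al. (2006). The true labels are among those tried, so in every sample $\hat b$ is at least the bound that complete data would have produced. It therefore inherits every coverage guarantee of that bound, including uniform ones, whether or not there are ties. The question is how much precision this protection costs.

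Call a sequence of bounds $b_n$ *locally valid* if $\liminf Q_n^n\{b_n\ge u(Q_n)\}\ge1-\alpha$ along every local path. Any procedure with uniform asymptotic coverage of the true parameter near $P$ has this property, because the true rule may be extremal.

THEOREM 4. *If A1 through A3 hold, then $\hat b-u=O_p(n^{-1/2})$. Suppose also that $\Psi=\{\psi\}$ and $\sigma^2=P\psi^2>0$. Then:*

*(a) $\hat\sigma(\hat z)\to\sigma$ in probability for any $\hat z$ attaining $\hat u$, and $\hat b=\hat u+c_\alpha\sigma/\sqrt n+o_p(n^{-1/2})$.*

*(b) $\hat b$ is locally valid, and for every locally valid $b_n$ and every $t>0$,*

$$\limsup_n\mathbb P\{b_n<u+t/\sqrt n\}\ \le\ \Phi(t/\sigma-c_\alpha)\ =\ \lim_n\mathbb P\{\hat b<u+t/\sqrt n\}.$$

PROOF. Lemma 2A gives $\max_z\hat\sigma(z)=O_p(1)$. With Theorem 1, this proves the first claim.

Let $z^n$ attain either $\hat u$ or $\hat b$. Then $\phi(U_n(z^n))\to u$ in probability. By Lemma 2A and continuity of $\nabla\phi$ near the compact set $\Theta$, there are rules $\kappa_n$ with

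$$U_n(z^n)-\theta(P,\kappa_n)=o_p(1),\qquad \hat\sigma(z^n)-\sigma(\kappa_n)=o_p(1).$$

By compactness, the distance from $\kappa_n$ to $\mathcal K^*$ tends to zero in probability. The function $\sigma(\kappa)$ is continuous, and by Lemma 1(a) it equals $\sigma$ on $\mathcal K^*$. Thus $\hat\sigma(z^n)\to\sigma$ for both maximizers, which proves (a).

Part (a), Theorem 1 and (6) give $\sqrt n[\hat b-u(Q_n)]\Longrightarrow N(c_\alpha\sigma,\sigma^2)$ along every local path. This proves local validity and the equality in (b).

For the inequality, take a local path with $P\psi g>t$. By (6), the event $\{b_n<u+t/\sqrt n\}$ has probability at most $\alpha+o(1)$ along this path. The Neyman–Pearson lemma and the normal limit of the log likelihood ratio bound its probability under $P$ by $\Phi(\|g\|_2-c_\alpha)+o(1)$. The infimum of $\|g\|_2$ over such paths is $t/\sigma$. □

## 5. Verification, Covariates, and Networks

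In this section, we specialize Theorem 1 to contamination with verification and then relax the sampling scheme in two directions.

### 5.1 Contamination with Verification

Let $W=(Y,V)$, where $Y$ may be a vector and $P\{V=1\}>0$. Verified observations are from $F$, and selection from $F$ is independent of the value drawn from $F$. Then $F$ is the distribution of $Y$ given $D=1$, where $D=\max(V,Z)$. Each rule gives a pair $(F,\pi)$ with $\pi=\mathbb P\{D=1\}$. Each such pair is consistent with the model, since the unseen draw can be given distribution $F$ when $D=0$.

Consider a parameter $\gamma(F)=\Gamma(\int g\,dF^r)$ with $g$ symmetric. Its classical influence function is

$$I_F(y)=r\Big\langle\nabla\Gamma\Big(\int g\,dF^r\Big),\ \int g(y,\cdot)\,dF^{r-1}-\int g\,dF^r\Big\rangle.$$

Let $u$ be the sharp upper bound on $\gamma(F)$. Let $\hat u$ be the largest value of the usual U-statistic estimator over all subsamples that contain the verified observations.

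THEOREM 5. *Suppose sampling is iid, $g$ is square integrable at independent copies of the observed $Y$, and $\Gamma$ is continuously differentiable near the identified set for $\int g\,dF^r$. Then A1 through A3 hold, and $\Psi$ consists of the functions*

$$\psi(Y,V)=\frac{V\,I_F(Y)+(1-V)\max\{I_F(Y),0\}}{\pi}$$

*as $(F,\pi)$ ranges over the feasible pairs with $\gamma(F)=u$.*

PROOF. Take $h=D_1\cdots D_r\,(g,1)$ and $\phi(t_1,t_2)=\Gamma(t_1/t_2)$. On $\Theta$, $t_2=\pi^r\ge P\{V=1\}^r>0$. So A2 and A3 hold, and $\hat u$ is the estimator of Section 2. The chain rule gives $s_{P\kappa}=D\,I_F(Y)/\pi$, which has mean zero under $P\kappa$. Maximize over the label and apply Lemma 1(a). □

REMARK 3. For the mean of $M(Y)$, the case studied by Sherman (2002), every extremal $F$ has $I_F=M-u$. An extremal rule keeps the unverified observations with $M>u$, drops those with $M<u$, and is arbitrary at $M=u$. Hence

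$$\sqrt n(\hat u-u)\Longrightarrow\max\{G/\pi_-,\ G/\pi_+\},$$

where $\pi_-=P\{V=1\text{ or }M>u\}$ and $\pi_+=P\{V=1\text{ or }M\ge u\}$. Here $G$ is centered normal with variance $\mathbb E[(M-u)^2\,1\{V=1\text{ or }M>u\}]$. If this variance is positive, the limit is normal exactly when the unverified values of $M$ have no atom at $u$.

### 5.2 Continuous Covariates

Let $(W_i,X_i)$ be iid, where $X\in\mathbb R^d$ has density $f$. Write $P_x$ for the distribution of $W$ given $X=x$. Let $u(x)$, $\Psi_x$ and $\mathbb G_x$ be computed at $P_x$. Compute $\hat u(x)$ from the observations with $|X_i-x|\le a_n$. Let $v_d$ be the volume of the unit ball, and $\Delta$ the Laplacian.

THEOREM 6. *Suppose A2 and A3 hold at $P_x$, and $f(x)>0$. Suppose that, for $x'$ near $x$, $P_{x'}\ll P_x$ and $\ell(x')=f(x')\,dP_{x'}/dP_x$ is twice continuously differentiable as a map into $L^2(P_x)$. If $na_n^d\to\infty$ and $(na_n^{d+4})^{1/2}\to c<\infty$, then*

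$$\sqrt{na_n^d}\,[\hat u(x)-u(x)]\Longrightarrow\sup_{\psi\in\Psi_x}\left[\frac{\mathbb G_x\psi}{\sqrt{v_df(x)}}+\frac{c\,P_x[\psi\,\Delta\ell(x)]}{2(d+2)f(x)}\right].$$

PROOF. The number $N$ of observations in the window satisfies $N/(na_n^d)\to v_df(x)$ in probability. Given $N$, these observations are iid. Average the Taylor expansion of $\ell$ over the window and normalize. Their density with respect to $P_x$ is then

$$1+a_n^2\,\frac{\Delta\ell(x)-\Delta f(x)}{2(d+2)f(x)}+o(a_n^2)\quad\text{in }L^2(P_x).$$

The last part of Theorem 1 gives the stated limit along every deterministic sequence $N\sim v_df(x)na_n^d$. Conditioning on $N$ completes the proof. □

### 5.3 Network Data

Suppose $r=2$, $\mathcal Z$ is finite and $\mathbb H$ is Euclidean. Each pair $i<j$ now has its own shock $\zeta_{ij}$. The shocks are iid and independent of the $W_i$. Let $g(\xi,\xi',\zeta)$ be bounded and symmetric in its first two arguments, and put $h(\xi,\xi')=\mathbb E g(\xi,\xi',\zeta_{12})$. Define

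$$\check U_n(z)=\binom n2^{-1}\sum_{i<j}g\big((W_i,z_i),(W_j,z_j),\zeta_{ij}\big),\qquad\check u=\max_z\phi(\check U_n(z)).$$

THEOREM 7. *In this setting, suppose A1 and A3 hold and every extremal rule is deterministic almost everywhere. Then $\check u=\hat u+o_p(n^{-1/2})$, and so $\sqrt n(\check u-u)\Longrightarrow\sup_\Psi\mathbb G\psi$.*

PROOF. Put $N_n=\check U_n-U_n$. Given the $W_i$, each $N_n(z)$ is an average of independent, centered, bounded terms. By Hoeffding's inequality, the largest in norm of $K\geq2$ sums, each of at most $k$ such terms, has expectation $O(\sqrt{k\log K})$. Hence $\max_z|N_n(z)|=O_p(n^{-1/2})$. If $\hat z$ attains $\hat u$ and $\check z$ attains $\check u$, it follows that $\phi(U_n(z))\to u$ in probability at both.

Fix $\delta>0$. For an extremal rule $w\mapsto z^*(w)$, the set $\{\kappa:(P\kappa)\{Z\ne z^*(W)\}<\delta\}$ is open by Lemma 1A. Finitely many such sets, centered at $z^1,\dots,z^J$, cover $\mathcal K^*$. They therefore cover every rule whose value is close enough to $u$.

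Append to $h$ the symmetrized indicators of $z\ne z^j(w)$, and apply Lemma 2A. With probability tending to one, each of $\hat z$ and $\check z$ differs in at most $2\delta n$ places from one of the vectors $(z^j(W_i))_{i\le n}$.

At these $J$ vectors, $N_n=O_p(1/n)$. Changing $2\delta n$ labels affects at most $2\delta n^2$ terms. For large $n$, the expected maximum of the resulting changes in $N_n$ is thus at most $C\sqrt{\delta/n}$, with $C$ free of $\delta$. Finally,

$$|\check u-\hat u|\le\max\{|N_n(\hat z)|,|N_n(\check z)|\},$$

and $\delta$ is arbitrary. □

REMARK 4. Take $g=1\{\zeta\le p(w,w')\}\,1\{z\ne z'\}$, with $\zeta$ uniform and two labels. Theorem 7 gives the limiting distribution of the maximum cut in a random graph sampled from any graphon $p$ whose optimal fractional cuts are all deterministic.

REMARK 5. The condition on extremal rules cannot be dropped from Theorem 7. If $p\equiv1/2$, then $u=1/4$ and $\Psi=\{0\}$. Place the vertices one at a time on the side containing fewer of their earlier neighbors. At step $i$, this gains a constant times $\sqrt i$ in expectation over cutting half the new edges. So $\mathbb E\check u-u$ is of exact order $n^{-1/2}$, while bounded differences give $\operatorname{Var}\check u=O(n^{-2})$. Theorem 1 shows that without pair shocks this extra term never appears, even when extremal rules are randomized.

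## 6. Summary and Directions for Future Work

This paper gives the first-order distribution theory for sample analogs of sharp bounds on smooth functions of U-statistic means. With finitely many labels, the conditions are those of the complete-data central limit theorem, imposed at every completion. The estimator is efficient whenever a regular estimator exists. In that case, if the variance is positive, maximizing the complete-data confidence bound over imputations is asymptotically optimal.

Three questions remain. We have not treated restrictions that constrain the rule across observations, such as the monotonicity and exclusion restrictions of Sherman (2002). For continuously distributed missing values, we have verified A2 only for smooth kernels, which leaves out ranks of the missing variable. Finally, the theory concerns the global optimum. Computing it is hard in general, since maximum cut is a special case, and it would be useful to know which tractable relaxations obey a similar theorem.

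## APPENDIX

Averaging over permutations, we may take the coefficients in (2) to be symmetric. Put $H=\sum_{\mathbf j}|h_{\mathbf j}|$, a square integrable envelope for $h$.

Let $h^{(m)}$ be the kernel obtained by keeping the terms with all indices at most $m$, and replacing each coefficient by its conditional expectation on products of cells of $\mathcal A_m$. This kernel is bounded and depends on each $w$ only through its cell. Martingale convergence and dominated convergence give

$$\delta_m:=\|h-h^{(m)}\|\to0.$$

LEMMA 1A. *Let $\mu$ be a finite measure on a Polish space. Identify $\kappa$ with $\mu\kappa$ and use the weak topology. Then $\mathcal K$ is compact and metrizable. If $f\in L^1(\mu^p)$ is Hilbert-valued and $c_1,\dots,c_p$ are continuous on $\mathcal Z$, then*

$$\kappa\mapsto\int f(w_1,\dots,w_p)\,c_1(z_1)\cdots c_p(z_p)\,d(\mu\kappa)^p \tag{7}$$

*is continuous. Under A2, $\theta(P,\kappa)$ is continuous in $\kappa$. If A3 also holds, so are $\sigma(\kappa)$ and $\psi_\kappa\in L^2(P)$.*

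PROOF. The measures with first marginal $\mu$ form a closed, tight set, and each of them disintegrates as $\mu\kappa$. Prokhorov's theorem gives the first claim.

Continuity of (7) is immediate if $f$ is a fixed vector times a product of bounded continuous functions of the separate coordinates. Sums of such functions are dense in $L^1(\mu^p)$, and the approximation error in (7) is uniform in $\kappa$. Summing over $\mathbf j$ gives continuity of $\theta$.

For each $w$ with $\int H(w,\cdot)\,dP^{r-1}<\infty$, the same argument shows that $s_{P\kappa}(w,z)$ is continuous in $\kappa$, uniformly in $z$. The scores have the square integrable envelope $r\int H(w,\cdot)\,dP^{r-1}$, so $\psi_\kappa$ is continuous in $L^2(P)$. The pointwise continuity also makes suprema over $\Psi$ measurable.

Lastly, $(P\kappa)s_{P\kappa}^2$ is the inner product of $\nabla\phi\otimes\nabla\phi$ with a uniformly convergent sum of integrals of the form (7), with $p=2r-1$. Hence $\sigma(\kappa)$ is continuous. □

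For $a\in\mathbb H$, define $\hat\sigma(z,a)$ and $\sigma(\kappa,a)$ as in Section 4.2, with $a$ in place of the gradient of $\phi$.

LEMMA 2A. *Suppose A1 and A2 hold, and let $\delta>0$. With probability tending to one, for every $z\in\mathcal Z^n$ there is a rule $\kappa$ with*

$$|U_n(z)-\theta(P,\kappa)|<\delta,\qquad\sup_{|a|\le1}|\hat\sigma(z,a)-\sigma(\kappa,a)|<\delta.$$

PROOF. Let $H_m=\sum_{\mathbf j}|h_{\mathbf j}-h^{(m)}_{\mathbf j}|$, so that $\|H_m\|_2\le\delta_m$. A standard deviation is a seminorm. By Jensen's inequality, replacing $h$ by $h^{(m)}$ changes the two population quantities by at most $r\delta_m$. It changes the two sample quantities by at most $r$ times the square root of the U-statistic with kernel $H_m^2$. This is at most $r\delta_m+o_p(1)$, uniformly in $z$. So it suffices to treat $h^{(m)}$.

Given $z$, let $\kappa(w,\cdot)$ be the empirical distribution of the labels in the cell containing $w$, with an arbitrary choice for empty cells. The empirical distribution of the pair (cell, label) is within total variation $\sum_A|P_n(A)-P(A)|=o_p(1)$ of its distribution under $P\kappa$. Since $h^{(m)}$ is a bounded function of such pairs, and terms with repeated indices contribute $O(1/n)$, the claim follows. □

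The proof of Lemma 2 uses two known inequalities. In both, $T$ is countable and the $\epsilon$'s are independent fair signs.

The first is the vector contraction inequality of Maurer (2016). If $d_i:T\to\mathbb R$ and $v_i:T\to\ell_2$ satisfy $|d_i(t)-d_i(t')|\le K|v_i(t)-v_i(t')|_2$, then

$$\mathbb E\sup_t\sum_i\epsilon_id_i(t)\le\sqrt2K\,\mathbb E\sup_t\sum_{i,j}\epsilon_{ij}v_{ij}(t). \tag{8}$$

The second is a consequence of the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Chapter 3):

$$\operatorname{Var}\Big(\sup_t\sum_i\epsilon_id_i(t)\Big)\le2\sup_t\sum_id_i(t)^2. \tag{9}$$

PROOF OF LEMMA 2. We join $P_{nm}$ to the sample by a line segment and use Lemma 1 to reduce the problem to maximized scores. We then symmetrize with a second sample drawn from the same cells. Two partitions control the result: the finer one makes the summands small, and the coarser one limits their complexity. Throughout, $C_r=r4^{r-1}$.

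*Step 1: An enlarged space.* Fix $m$. Put $W_{i0}=W_i$. Given the sample, draw the $W_{i1}$ independently from $P(\cdot\mid A)$, where $A$ is the cell of $\mathcal A_m$ containing $W_i$. The pairs $(W_{i0},W_{i1})$ are iid, and each is exchangeable with marginals $P$. The density of a pair with respect to $P^2$ is at most $1/p_m$, where $p_m$ is the smallest positive cell probability.

Let $\Omega$ be the disjoint union of $\mathcal W$ and the $2n$ points $(i,b)$, $b\in\{0,1\}$. Give it the measure

$$\nu=2P+\frac1n\sum_{i,b}\delta_{(i,b)},$$

which has mass 4. Neither $\Omega$ nor $\nu$ is random.

Extend each kernel $g$ of the form (2), and its coefficients, to $\Omega$ as follows. Read the point $(i,b)$ as $W_{ib}$, but set the value to zero whenever two arguments are added points with the same index $i$. The surviving terms involve distinct, hence independent, pairs. Therefore

$$\mathbb E\int|g_{\mathbf j}((i,b),\cdot)|^2\,d\nu^{r-1}\le4^{r-1}\|g_{\mathbf j}\|_2^2. \tag{10}$$

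Similarly, $\sum_{\mathbf j}\int|h_{\mathbf j}|\,d\nu^r$ has finite expectation, and so is finite almost surely.

Let $T$ be the set of families $t=(t_{\mathbf k})_{\mathbf k\in\mathbb N^{r-1}}$ of measurable maps from $\Omega^{r-1}$ to the unit ball of $\mathbb H$. For $r=1$, $T$ is just that ball. For $\omega\in\Omega$, define a sequence $L(g,t,\omega)$ by

$$L_j(g,t,\omega)=r\sum_{\mathbf k}\int\big\langle t_{\mathbf k},\,g_{j\mathbf k}(\omega,\cdot)\big\rangle\,d\nu^{r-1}.$$

The set $T$ is separable under coordinatewise convergence in measure, and $L$ is continuous in $t$ by dominated convergence. So the suprema below can be taken over fixed countable sets.

We need two estimates:

$$\Big(\mathbb E\sup_t|L(g,t,(i,b))|_1^2\Big)^{1/2}\le C_r\|g\|, \tag{11}$$

$$\mathbb E\sup_t\frac1{\sqrt n}\sum_{i,b,j}\epsilon_{ibj}L_j(g,t,(i,b))\le2C_r\|g\|. \tag{12}$$

The first follows from (10) by the Cauchy–Schwarz and Minkowski inequalities. The supremum in (12) is at most

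$$r\sum_{b,j,\mathbf k}\int\Big|\frac1{\sqrt n}\sum_i\epsilon_{ibj}\,g_{j\mathbf k}((i,b),\cdot)\Big|\,d\nu^{r-1}.$$

By orthogonality of the signs, (10) and the Cauchy–Schwarz inequality, each integral has expectation at most $4^{r-1}\|g_{j\mathbf k}\|_2$. This proves (12).

*Step 2: The remainder.* Put $S(v)=\sup_z\sum_jv_je_j(z)$. By A2, $S$ is 1-Lipschitz on $\ell_2$. Let $T_0$ consist of those $t\in T$ that vanish whenever an argument is one of the points $(i,1)$. Put $\mu_0=P_{nm}$ and $\mu_1=n^{-1}\sum_i\delta_{(i,0)}$, and define

$$R_{nm}=\sup_{t\in T_0}\big|(\mu_1-\mu_0)\,S(L(h,t,\cdot))\big|.$$

Suppose $\mu\le\nu$ is a probability measure with no mass at the points $(i,1)$, and let $\kappa$ be any rule on $\Omega$. Then $\bar s_{\mu\kappa}=S(L(h,t,\cdot))$, where $t\in T_0$ is given by

$$t_{\mathbf k}(\omega_1,\dots,\omega_{r-1})=\nabla\phi(\theta(\mu,\kappa))\prod_{p=1}^{r-1}\Big[\frac{d\mu}{d\nu}(\omega_p)\int e_{k_p}(z)\,\kappa(\omega_p,dz)\Big].$$

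Taking $\mu=P$ gives (4).

With probability tending to one, $P_{nm}\le2P$. On that event, every measure on the segment from $\mu_0$ to $\mu_1$ is of the kind just described. Integrating the derivative in Lemma 1(b), for the extended kernel, gives

$$u(\mu_1)\le u(P_{nm})+R_{nm}.$$

A rule that assigns $z_i$ to $(i,0)$ has

$$\theta(\mu_1,\kappa)=\frac{n(n-1)\cdots(n-r+1)}{n^r}\,U_n(z).$$

Since $\max_z|U_n(z)|=O_p(1)$, it follows that $\hat u\le u(\mu_1)+O_p(1/n)$. This proves (5).

*Step 3: Symmetrization within cells.* Define

$$d_i(t)=S(L(h,t,(i,0)))-S(L(h,t,(i,1))).$$

For $t\in T_0$, the values of $L(h,t,\cdot)$ on $\mathcal W$ and at the points $(i,0)$ depend only on the original sample. Hence

$$\mu_0S(L(h,t,\cdot))=\frac1n\sum_i\mathbb E\big[S(L(h,t,W_{i1}))\mid W_1,\dots,W_n\big],$$

where $W_{i1}$ is regarded as a point of $\mathcal W$.

For these $t$, the sequences $L(h,t,W_{i1})$ and $L(h,t,(i,1))$ differ only by terms in which $(i,0)$ is among the other arguments. Those terms occupy $\nu^{r-1}$-measure $O(1/n)$. The density bound in Step 1 shows that the expected supremum over $T_0$ of the $\ell_1$ difference is $O(\|h\|/(np_m))$. By Jensen's inequality, for fixed $m$,

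$$\mathbb E R_{nm}\le\mathbb E\sup_{t\in T}\Big|\frac1n\sum_id_i(t)\Big|+O(1/n).$$

Interchanging $(i,0)$ and $(i,1)$ preserves $\nu$, $T$ and the deletion convention. So interchanging $W_{i0}$ and $W_{i1}$ reflects the set $\{(d_1(t),\dots,d_n(t)):t\in T\}$ in its $i$th coordinate. Exchangeability therefore allows us to insert independent signs. Put

$$X_n(t)=\frac1{\sqrt n}\sum_i\epsilon_id_i(t).$$

This process is symmetric and vanishes at $t=0$. Thus

$$\sqrt n\,\mathbb E R_{nm}\le2\,\mathbb E\sup_TX_n+O(n^{-1/2}). \tag{13}$$

The two members of a pair lie in the same cell of $\mathcal A_m$, and the same terms are deleted for both. So $L(h^{(m)},t,(i,0))=L(h^{(m)},t,(i,1))$, and

$$|d_i(t)|\le\sum_b|L(h-h^{(m)},t,(i,b))|_1.$$

Define $\rho\geq0$ by $\rho^2=\sup_tn^{-1}\sum_id_i(t)^2$. By (11),

$$\mathbb E\rho\le2C_r\delta_m. \tag{14}$$

*Step 4: The coarser partition.* Fix $l\le m$ and $\eta>0$. For $A\in\mathcal A_l$ and $j\le l$, let $c_{Aj}(t)$ be the common value of $L_j(h^{(l)},t,w)$ over $w\in A$. The coordinates $L_j(h^{(l)},t,\cdot)$ with $j>l$ vanish. Since $h^{(l)}$ is bounded,

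$$L_j(h^{(l)},t,(i,b))=c_{Aj}(t)+O(1/n)\quad\text{when }W_i\in A, \tag{15}$$

uniformly in $t$, $i$, $b$ and the data.

The vector $c(t)$ lies in a fixed cube of dimension $D=l|\mathcal A_l|$. Divide that cube into $N$ cubes of side at most $\eta$. The number $N$ depends on $l$ and $\eta$, but not on $m$ or $n$. Condition on both samples. Partition $T$ into at most $N$ nonempty pieces $T^{(q)}$ according to the small cube containing $c(t)$, and put $M_q=\sup_{T^{(q)}}X_n$.

Write $\mathbb E_\epsilon$ for expectation over the signs. Each $d_i$ is a $\sqrt2$-Lipschitz function of the pair of sequences $L(h,t,(i,b))$, $b=0,1$. By (8),

$$\mathbb E_\epsilon M_q\le2\,\mathbb E_\epsilon\sup_{t\in T^{(q)}}\frac1{\sqrt n}\sum_{i,b,j}\epsilon_{ibj}L_j(h,t,(i,b)).$$

Split $h$ into $h-h^{(l)}$ and $h^{(l)}$. The first part contributes at most $2B$, where $B$ is the corresponding $\mathbb E_\epsilon$-expected supremum over all of $T$. It does not depend on $q$, and $\mathbb E B\le2C_r\delta_l$ by (12).

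In the second part, use (15) and subtract the center of the small cube, whose contribution has mean zero. What remains contributes at most

$$2\eta\sum_{A\in\mathcal A_l}\sum_{j\le l}\mathbb E_\epsilon\Big|\frac1{\sqrt n}\sum_{i:W_i\in A}\sum_b\epsilon_{ibj}\Big|+O(n^{-1/2})\le3\eta D+O(n^{-1/2}).$$

By (9), each $M_q$ has conditional variance at most $2\rho^2$. Therefore

$$\mathbb E_\epsilon\max_qM_q\le\max_q\mathbb E_\epsilon M_q+\sqrt{2N}\,\rho.$$

Take expectations and use (13) and (14):

$$\limsup_n\sqrt n\,\mathbb E R_{nm}\le8C_r\delta_l+6\eta D+4C_r\sqrt{2N}\,\delta_m.$$

Let $m\to\infty$, then $\eta\to0$, and then $l\to\infty$. This proves (3). □
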